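\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}

\title[The maximal number of outliers]{The maximal number of outliers of a weighted sample covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

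\begin{document}

\begin{abstract}
We count the limiting outliers, in all spectral gaps together, of
$M_N=\frac1N\sum_{i=1}^N g(|\pi Y_i|^2/k)\,Y_iY_i^\top$.
Here $\pi$ projects $\R^p$ on a fixed number $k$ of coordinates, $g$ is a fixed bounded real function, and $p/N\to\gamma$. For i.i.d.\ standard Gaussian $Y_i$ and $k\gamma<2$, we show that a single $g$ can create infinitely many outliers, even when $k=1$. They can be placed at distances at least $d_1\ge d_2\ge\cdots$ from the bulk if and only if $\sum_j1/\log(2+1/d_j)<\infty$. Over all $|g|\le1$, the largest number of outlying eigenvalues at distance at least $d$ is $4q_*\log(1/d)+O(\log\log(1/d))$, for an explicit $q_*\in(0,1)$. For i.i.d.\ symmetric atomless entries of variance one that are bounded, the maximal number is finite and we compute it exactly. The same results hold for positive nondecreasing $g$, with a different threshold and constant.
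\end{abstract}
\maketitle

\section{Model and results}

In the spiked covariance model of \cite{BBP}, a perturbation of rank $k$ produces at most $k$ eigenvalues outside the Marchenko--Pastur bulk. Outliers can also appear without any spike, when each sample receives a weight that depends on the sample itself. P\'ech\'e \cite{Peche} considers
\[
M_N=\frac1N\sum_{i=1}^N g(|\pi Y_i|^2/k)\,Y_iY_i^\top ,
\]
where $\pi$ is a projector of rank $k$ and $g$ may be discontinuous. For fixed $k$, Gaussian $Y_i$ and positive $g$, she derives an equation for the outliers. She shows that a spectral gap contains either $0$ or $k$ outlying eigenvalues, and that $k\gamma<2$ is necessary for an outlier to exist.

Matrices of this type also serve as spectral estimators. For $k=1$, the largest eigenvalue and its eigenvector were analysed in \cite{LuLi,MM}, and the weight giving the best eigenvector was found in \cite{LAL}. See \cite{KZM,KMP} for the top of the spectrum when the weight depends on several coordinates. Interior gaps are treated in \cite{BGHJ}, where the number of outliers in each gap is bounded by the number of relevant directions. These bounds concern one gap at a time, while the number of gaps depends on $g$ and can be infinite. In deformed unitarily invariant models, one spike can generate outliers in several gaps \cite{BBCF}. For $M_N$, however, there is no spike strength to increase. The same function $g$ must open the gaps and fill them, and the condition $k\gamma<2$ shows that its power is limited.

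This article asks how many outliers a weighting of rank $k$ can create in total. We are not aware of an earlier bound on this number that is uniform in $g$. We work with the following model.

\begin{assumption}\label{ass}
\begin{enumerate}
\item The entries of $Y_1,\dots,Y_N\in\R^p$ are i.i.d., with a fixed symmetric, atomless, sub-Gaussian law of variance $1$.
\item $\pi$ is the projector on the first $k$ coordinates, and $k$ is fixed.
\item $N,p\to\infty$ with $p/N\to\gamma\in(0,\infty)$.
\item $g:\R_+\to\R$ is bounded, Borel, and does not depend on $N$.
\end{enumerate}
\end{assumption}

Set $s=|\pi Y_1|^2/k$ and $w=g(s)$, and let $H$ be the law of $w$. Note that $s$ is atomless and $\E s=1$. By \cite{SB} and the rank inequality, the empirical spectral distribution of $M_N$ converges to the law $\mu$ whose Stieltjes transform $m(z)$, $z\in\C^+$, is the unique solution in $\C^+$ of
\begin{equation}\label{eq:MP}
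z=-\frac1{m}+\E\frac{w}{1+\gamma mw}.
\end{equation}
We call \emph{outlier} a point $z\in\R\setminus\supp\mu$ such that
\begin{equation}\label{eq:out}
z=\E\frac{sw}{1+\gamma m(z)w},
\end{equation}
and we denote by $\cO(g)$ the set of outliers. The name is justified by the next statement.

\begin{proposition}\label{prop:count}
Under Assumption \ref{ass}, let $I\subset\R\setminus\supp\mu$ be a compact interval whose endpoints are not in $\cO(g)$. Then $I$ contains at most one outlier. With probability tending to $1$, $M_N$ has exactly $k\,\#(I\cap\cO(g))$ eigenvalues in $I$.
\end{proposition}

This is essentially known \cite{Peche,BGHJ}. We include a proof to cover signed weights and non-Gaussian entries.

We optimize over a class $\cC$ of weights, which is one of the following two. Each comes with a random variable $\xi$.
\begin{itemize}
\item $\cC=\cG$, the class of all bounded Borel functions. Then $\xi=s-1$.
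\item $\cC=\cG_+$, the class of nondecreasing functions with values in a compact subset of $(0,\infty)$. Then $\xi=(s-1)_+$.
\end{itemize}
The weights in $\cG_+$ satisfy the assumptions made in \cite{Peche} for fixed $k$. The function
\[
\Gamma(q)=\E\frac{(1-q)\,\xi^2}{1-q+qs},\qquad 0\le q<1,
\]
is continuous and decreases strictly from $\E\xi^2$ to $0$. If $\gamma<\E\xi^2$, we define $q_*\in(0,1)$ by
\begin{equation}\label{eq:qstar}
\Gamma(q_*)=\gamma .
\end{equation}
Otherwise we set $q_*=0$. For Gaussian entries and $\cC=\cG$ one has $\E\xi^2=2/k$, so that $q_*>0$ exactly when $k\gamma<2$. For Gaussian entries, $\cC=\cG_+$ and $k=1$, one has $\E\xi^2\approx1.60$.

Write $d(z)=\dist(z,\supp\mu)$. Multiplying $g$ by a positive constant rescales the whole spectrum, so we normalize and define
\[
\cN(d)=\sup_{g\in\cC,\ \|g\|_\infty\le1}\ k\,\#\{z\in\cO(g):\ d(z)\ge d\}.
\]
The factor $k$ accounts for the multiplicity in Proposition \ref{prop:count}. We start with the Gaussian case.

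\begin{theorem}\label{thm:log}
Let Assumption \ref{ass} hold with Gaussian entries, and let $\cC$ be $\cG$ or $\cG_+$. If $\gamma\ge\E\xi^2$, no $g\in\cC$ has an outlier. If $\gamma<\E\xi^2$, then, as $d\to0$,
\[
\cN(d)=4q_*\log\frac1d+O\Big(\log\log\frac1d\Big).
\]
\end{theorem}

\begin{remark}
For $k=1$ and $\cC=\cG$, the number $q_*$ is already known in another role. By \cite[Theorem 1 and Remark 2]{LAL}, it is the supremum over $g$ of the limiting squared overlap between the top eigenvector of $M_N$ and the range of $\pi$. Thus the best quality of one outlier determines how many outliers there can be.
\end{remark}

In Theorem \ref{thm:log} the extremal weight depends on $d$. The next result describes what one weight can do at all scales.

\begin{theorem}\label{thm:sum}
Let Assumption \ref{ass} hold with Gaussian entries, let $\cC$ be $\cG$ or $\cG_+$, and assume $\gamma<\E\xi^2$. There is $C=C(k,\gamma)$ such that every $g\in\cC$ with $\|g\|_\infty\le1$ satisfies
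\begin{equation}\label{eq:LT}
\sum_{z\in\cO(g)}\frac1{\log(2+1/d(z))}\le C .
\end{equation}
Moreover, let $d_1\ge d_2\ge\dots>0$. There exists $g\in\cC$ having distinct outliers $z_1,z_2,\dots$ with $d(z_j)\ge d_j$ for all $j$ if and only if
\begin{equation}\label{eq:crit}
\sum_{j\ge1}\frac1{\log(2+1/d_j)}<\infty .
\end{equation}
\end{theorem}

The maximal number of outliers therefore jumps from $0$ to $\infty$ at the threshold. For example, the distances $e^{-j\log^2j}$ can be achieved and the distances $e^{-j\log j}$ cannot. In particular there is one positive nondecreasing $g$, with $k=1$, for which the number of eigenvalues of $M_N$ outside $\supp\mu$ tends to infinity in probability.

Finally, the answer depends strongly on the law of the entries. Set
\[
s_{\max}=\operatorname{ess\,sup}Y_{11}^2=\operatorname{ess\,sup}s,\qquad
\theta(T)=\E[(s-1)\one_{s>T}]\quad(T\ge1).
\]
The function $\theta$ is continuous, nonincreasing, at most $1$, and tends to $0$.

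\begin{theorem}\label{thm:gen}
Let Assumption \ref{ass} hold, and let $\cC$ be $\cG$ or $\cG_+$.
\begin{enumerate}
\item[(i)] If $s_{\max}<\infty$, then
\[
\max_{g\in\cC}\ \#\cO(g)=\big\lceil (s_{\max}-1)\,q_*\big\rceil .
\]
\item[(ii)] If $s_{\max}=\infty$ and $q_*>0$, there is a constant $C$ such that, for all large $T$,
\[
\cN\big(\sqrt{\theta(T)}\big)\le kq_*T+C,\qquad
\cN\big(T^{-9}\sqrt{\theta(T)}\big)\ge kq_*T-C .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Take $k=1$, $\cC=\cG$, and entries uniform on $[-\sqrt3,\sqrt3]$. Then $s_{\max}=3$, $\Gamma(0)=4/5$ and $\Gamma(1/2)=\frac{4\pi}{3\sqrt3}-2\approx0.418$. The maximal number of outliers is $0$ for $\gamma\ge4/5$, it is $1$ for $\Gamma(1/2)\le\gamma<4/5$, and it is $2$ for $\gamma<\Gamma(1/2)$.
\end{remark}

\begin{remark}
The limit $N\to\infty$ is always taken first, with $g$ fixed. For positive weights that need not be monotone, the maximal counts lie between those for $\cG_+$ and $\cG$. We do not determine them exactly.
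\end{remark}

The upper bounds come from an orthogonality relation between distinct outliers. It allows us to average $L$ outliers, as in the simplex bound for spherical codes \cite{Rankin}, and to apply the variational inequality of \cite{LAL} to the average. For the lower bounds we start from one nearly optimal outlier and modify $g$ on the rare event $\{s>T\}$. This places $L-1$ thin spectral bands at the outlier and splits it into $L$ outliers. Both arguments lead to the condition $L-1<q_*(T-1)$.

Section \ref{sec:eq} proves Proposition \ref{prop:count}. Sections \ref{sec:log}, \ref{sec:inf} and \ref{sec:gen} prove the three theorems in turn. Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $k$, $\gamma$, $\cC$ and the law of the entries.

\section{The outlier equation}\label{sec:eq}

\subsection{Some preliminary lemmas}
We use the variable $t(z)=-1/(\gamma m(z))$. For $t\notin\supp H$ set
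\[
U_t=\frac{w}{w-t},\qquad \psi(t)=t\big(\gamma-\E U_t\big),\qquad G(t)=t\big(\gamma+\E[(s-1)U_t]\big).
\]
Since $w/(1+\gamma mw)=-tU_t$, equation \eqref{eq:MP} reads $z=\psi(t(z))$, and
\begin{equation}\label{eq:h}
h(z):=\E\frac{sw}{1+\gamma m(z)w}-z=-G(t(z)).
\end{equation}
For bounded functions $u,u'$ of $s$, define
\[
P(u)=\gamma-\E u^2,\qquad \Lambda(u,u')=\gamma+\E[(s-1)uu'],\qquad\Lambda(u)=\Lambda(u,u).
\]
Then $\Lambda(u)=P(u)+\E[su^2]\ge P(u)$. The elementary identity
\begin{equation}\label{eq:prod}
tU_t-t'U_{t'}=(t-t')U_tU_{t'}
\end{equation}
gives
\begin{equation}\label{eq:der}
\psi'(t)=P(U_t),\qquad G'(t)=\Lambda(U_t),\qquad G(t)-G(t')=(t-t')\Lambda(U_t,U_{t'}).
\end{equation}
Let
\[
\cT=\{t\in\R\setminus(\supp H\cup\{0\}):\ \psi'(t)>0\}.
\]
Part (i) of the next lemma is the description of the support due to \cite{SC}.

\begin{lemma}\label{lem:supp}
Let $\gamma>0$ and let $H$ be any compactly supported law on $\R$.
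\begin{enumerate}
\item[(i)] The map $z\mapsto t(z)$ is a bijection from $\R\setminus\supp\mu$ onto $\cT$, with inverse $\psi$.
\item[(ii)] If $[t-r,t+r]\subset\cT$ and $\psi'\ge a$ on this interval, then $d(\psi(t))\ge ar$.
\item[(iii)] If $|w|\le1$ and $z\in\R\setminus\supp\mu$, then $|U_{t(z)}|\le\gamma/d(z)$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z\in\C^+$, $t(z)$ is the unique solution in $\C^+$ of $\psi(t)=z$. If $t_0\in\cT$, the local inverse of $\psi$ at $t_0$ preserves $\C^+$, so it agrees with $t(\cdot)$. Hence $m=-1/(\gamma t)$ has a real analytic extension near $\psi(t_0)$. This point is outside $\supp\mu$, and $t(\psi(t_0))=t_0$.

Conversely, let $x\in\R\setminus\supp\mu$. Then $m'(x)>0$, and $m(x)\ne0$ because $\psi(t)\to\infty$ as $t\to\infty$. So $t(\cdot)$ is analytic at $x$, with $t(x)\neq0$ and $t'(x)>0$. Its local inverse extends
\[
\psi(t)=\gamma t+\E w+\E\frac{w^2}{t-w}
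\]
to a real analytic function near $t(x)$. By Stieltjes inversion, $H$ has no mass near $t(x)$. Also $\psi'(t(x))=1/t'(x)>0$. This proves (i), and (ii) follows at once.

For $a\in\supp H$, the function
\[
z\mapsto\frac{m(z)}{1+\gamma am(z)}=\frac1{\gamma(a-t(z))}
\]
preserves $\C^+$ and is equivalent to $-1/z$ at infinity. It is therefore the Stieltjes transform of a probability measure. By (i) it is real analytic on $\R\setminus\supp\mu$, so this measure is carried by $\supp\mu$. The modulus of the function is thus at most $1/d(z)$, which gives (iii).
\end{proof}

We call \emph{root} a point $t\in\cT$ with $G(t)=0$. By \eqref{eq:h} and Lemma \ref{lem:supp}, $\psi$ maps the roots bijectively onto $\cO(g)$. A root satisfies
\begin{equation}\label{eq:root}
\E[(1-s)U_t]=\gamma,\qquad \E U_t^2<\gamma .
\end{equation}

\subsection{Proof of Proposition \ref{prop:count}}
Let $X$ consist of the first $k$ rows of $[Y_1,\dots,Y_N]$ and $Z$ of the other rows. Let $W$ be the diagonal matrix of the weights $w_i=g(|\pi Y_i|^2/k)$, and $S=N^{-1}ZWZ^\top$. Note that $Z$ is independent of $(X,W)$. As in \cite{Peche}, we use the Schur complement of $S-z$ in $M_N-z$:
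\[
K_N(z)=\frac1NXQ(z)X^\top-zI_k,\qquad Q(z)=W-\frac1NWZ^\top(S-z)^{-1}ZW .
\]

\emph{Step 1: $S$ has no eigenvalue near $I$.}
Let $\mu_N,\psi_N,\cT_N$ be the objects above for the ratio $(p-k)/N$ and the law $N^{-1}\sum_i\delta_{w_i}$. We use \cite[Theorem 2.9]{FJ}. It applies when $W$ is deterministic, diagonal and uniformly bounded, with entries of any sign, $Z$ has independent standardized entries with uniformly bounded moments of each order, and $p\asymp N$. It states that, for fixed $\delta,D>0$ and large $N$, all eigenvalues of $S$ lie within $\delta$ of $\supp\mu_N$ with probability at least $1-N^{-D}$.

Choose a compact interval $I'\subset\R\setminus\supp\mu$ containing $I$ in its interior. The compact interval $t(I')\subset\cT$ is at positive distance from $\supp H$, which contains every $w_i$ almost surely. By the law of large numbers and equicontinuity, $\psi_N\to\psi$ and $\psi_N'\to\psi'$ uniformly on $t(I')$, in probability. So, with probability tending to $1$, $t(I')\subset\cT_N$ and $\psi_N(t(I'))$ contains a fixed neighborhood of $I$. This neighborhood avoids $\supp\mu_N$ by Lemma \ref{lem:supp}. Applying the cited theorem conditionally on $W$, we find that $S$ has no eigenvalue in a smaller fixed neighborhood of $I$, with probability tending to $1$.

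\emph{Step 2: $K_N(z)\to h(z)I_k$ in probability for $z\in\C^+$.}
The signs of the entries of $X$ are i.i.d.\ uniform. They are independent of their moduli, of $W$ and of $Z$. With respect to these signs, the $(a,b)$ entry of $N^{-1}XQX^\top$ has mean $\delta_{ab}N^{-1}\sum_iX_{ai}^2Q_{ii}$, and variance at most $CN^{-1}\|Q\|^2\max_{a,i}X_{ai}^4$. This bound tends to $0$ in probability, since $\|Z\|=O_P(\sqrt N)$.

Let $Z_i$ be the $i$th column of $Z$ and $S^{(i)}=S-N^{-1}w_iZ_iZ_i^\top$. The Sherman--Morrison formula gives
\[
Q_{ii}=\frac{w_i}{1+w_i\zeta_i},\qquad\zeta_i=\frac1NZ_i^\top(S^{(i)}-z)^{-1}Z_i .
\]
Given $S^{(1)}$, the variable $\zeta_1$ has mean $N^{-1}\tr(S^{(1)}-z)^{-1}$ and variance $O_z(1/N)$. Hence $\zeta_1\to\gamma m(z)$ in probability, by \cite{SB}. Since $|1+\gamma mw_1|\ge\operatorname{Im}m/|m|$, we get $Q_{11}-w_1/(1+\gamma mw_1)\to0$ in probability. This also holds in $L^2$, because $|Q_{11}|\le C_{z,g}(1+|Z_1|^2/N)$. Exchangeability and the law of large numbers now give
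\[
\frac1N\sum_iX_{ai}^2Q_{ii}\longrightarrow\E\frac{X_{a1}^2w_1}{1+\gamma mw_1}=\E\frac{sw}{1+\gamma mw}.
\]

\emph{Step 3: counting.}
By Step 1, with probability tending to $1$, $K_N$ is analytic and uniformly bounded on a fixed complex neighborhood of $I=[x_1,x_2]$. Vitali's theorem, applied along almost surely convergent subsequences, extends Step 2 to $z=x_1,x_2$. By additivity of inertia, the number of eigenvalues of $M_N$ above $x_i$ equals that of $S$ plus the number of positive eigenvalues of $K_N(x_i)$. Finally $h'=-G'/\psi'\le-1$ on $I$, by \eqref{eq:der}. So $h$ has at most one zero in $I$. With probability tending to $1$, $M_N$ has $k$ eigenvalues in $I$ if $h(x_1)>0>h(x_2)$, and none otherwise. \qed

\section{Proof of Theorem \ref{thm:log}}\label{sec:log}

The first two subsections use only Assumption \ref{ass}. The Gaussian law enters in the third.

\subsection{The upper bound}

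\begin{lemma}\label{lem:xi}
If $g\in\cC$ and $t$ is a root, then $-\E[\xi U_t]\ge\gamma$.
\end{lemma}

\begin{proof}
For $\cC=\cG$ this is \eqref{eq:root}. For $\cC=\cG_+$, it suffices by \eqref{eq:root} to show that $U_t\le0$ almost surely on $\{s<1\}$.

If $t<0$, then $U_t$ is a nondecreasing function of $s$. This gives $\E[(1-s)U_t]\le0$, which contradicts \eqref{eq:root}. Thus $t>0$, so that $U_t<0$ on $\{w<t\}$ and $U_t>1$ on $\{w>t\}$.

Suppose that $\Prob(s<1,\ w>t)>0$. By monotonicity, $\{w<t\}\subset\{s<1\}$, so $(1-s)U_t\le0$ on $\{w<t\}$. On $\{w>t\}$ we have $(1-s)U_t\le U_t\le U_t^2$. Hence $\E[(1-s)U_t]\le\E U_t^2$, which again contradicts \eqref{eq:root}.
\end{proof}

The next lemma is a form of the weighted Cauchy--Schwarz argument of \cite[Lemma 1]{LAL}.

\begin{lemma}\label{lem:CS}
Let $u$ be a bounded function of $s$ with $-\E[\xi u]\ge\gamma$ and $P(u)>0$. Then
\[
q_*>0,\qquad P(u)\le q_*\Lambda(u),\qquad\Lambda(u)\ge c .
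\]
\end{lemma}

\begin{proof}
For $q\in[0,1)$ we have
\begin{equation}\label{eq:quad}
\E[(1-q+qs)u^2]=(1-q)\gamma+q\Lambda(u)-P(u).
\end{equation}
By Cauchy--Schwarz, $\gamma^2\le\frac{\Gamma(q)}{1-q}\,\E[(1-q+qs)u^2]$. Therefore
\[
q\Lambda(u)-P(u)\ge(1-q)\gamma\Big(\frac{\gamma}{\Gamma(q)}-1\Big).
\]
The three claims follow by taking $q=0$, $q=q_*$ and $q=(1+q_*)/2$.
\end{proof}

In particular, no $g\in\cC$ has an outlier when $q_*=0$.

Now let $t_1,\dots,t_L$ be distinct roots of some $g\in\cC$, and write $U_j=U_{t_j}$. By \eqref{eq:der} they satisfy the orthogonality relation
\[
\Lambda(U_i,U_j)=0\qquad(i\ne j).
\]
The form $\Lambda$ is affine in each argument. So, for $\alpha_j\ge0$ with $\sum_j\alpha_j=1$,
\begin{equation}\label{eq:pyth}
\Lambda\Big(\sum_j\alpha_jU_j\Big)=\sum_j\alpha_j^2\Lambda(U_j).
\end{equation}
Lemma \ref{lem:CS} applies to every such convex combination, by Lemma \ref{lem:xi} and the concavity of $P$.

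\begin{proposition}\label{prop:upper}
Let $g\in\cC$ with $\|g\|_\infty\le1$ have $L\ge1$ distinct outliers at distance at least $d>0$ from $\supp\mu$. Then, for every $T>1$,
\[
L-1<q_*(T-1)+C\,\frac{\theta(T)}{d^2}.
\]
\end{proposition}

\begin{proof}
With $U_j$ as above, set
\[
\bar U=\frac1L\sum_jU_j,\qquad V=\frac1L\sum_jU_j^2-\bar U^2 .
\]
By Lemma \ref{lem:supp}(iii), $0\le V\le\gamma^2/d^2$. Since $\E U_j^2<\gamma$ for every $j$, Lemma \ref{lem:CS} gives
\[
\E V<P(\bar U)\le q_*\Lambda(\bar U).
\]
On the other hand, by \eqref{eq:pyth},
\[
L\,\Lambda(\bar U)=\frac1L\sum_j\Lambda(U_j)=\Lambda(\bar U)+\E[(s-1)V].
\]
Splitting the last expectation according to whether $s\le T$ or $s>T$, we obtain
\[
(L-1)\Lambda(\bar U)\le(T-1)\E V+\frac{\gamma^2\theta(T)}{d^2}
<q_*(T-1)\Lambda(\bar U)+\frac{\gamma^2\theta(T)}{d^2}.
\]
It remains to divide by $\Lambda(\bar U)\ge c$.
\end{proof}

\subsection{Splitting an outlier}\label{sec:split}
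Assume that $q_*>0$. We first build a weight with one nearly optimal outlier. As in \cite{LAL}, it comes from the equality case of Lemma \ref{lem:CS}. Let
\[
v=-\frac{(1-q_*)\,\xi}{1-q_*+q_*s}.
\]
This is a nonincreasing function of $s$ with $-1/q_*\le v\le1$, and $v\le0$ if $\cC=\cG_+$. Since $(s-1)\xi=\xi^2$, \eqref{eq:qstar} gives
\[
\E[(1-s)v]=\gamma,\qquad \E[(1-q_*+q_*s)v^2]=(1-q_*)\gamma .
\]
By \eqref{eq:quad}, $P(v)=q_*\Lambda(v)$. Equivalently $(1-q_*)P(v)=q_*\E[sv^2]$, so $P(v)>0$.

For $\delta\in(0,1/4]$ and a small constant $c_0$, put
\[
u=v-c_0\delta,\qquad g_0=\frac u{u-1}=1-\frac1{1-u},\qquad P_0=P(u),\qquad\Lambda_0=\Lambda(u).
\]
Then $g_0\in\cC$. Since $P_0=P(v)+O(c_0\delta)$ and $\Lambda_0=\Lambda(v)+O(c_0\delta)$, we can fix $c_0$ so that, for all such $\delta$,
\begin{equation}\label{eq:base}
-\frac C\delta\le g_0\le1-c,\qquad c\le P_0\le\Lambda_0\le C,\qquad P_0\ge(1-\delta)q_*\Lambda_0 .
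\end{equation}
Let $U^0_t,G_0,\psi_0$ be associated with $g_0$. We have
\[
U^0_t=\frac{u}{1+(t-1)(1-u)},\qquad|u|\le C .
\]
Also $G_0(1)=0$, because $\E[(1-s)u]=\E[(1-s)v]=\gamma$. By \eqref{eq:der}, for $|t-1|\le c$ and uniformly in $\delta$,
\begin{equation}\label{eq:taylor}
G_0(t)=\Lambda_0(t-1)+O(|t-1|^2),\qquad\psi_0'(t)=P_0+O(|t-1|).
\end{equation}

\begin{proposition}\label{prop:split}
Assume $q_*>0$. Let $T>1$ with $\theta(T)>0$, let $\delta\in(0,1/4]$, and let $L\ge1$ be an integer with
\[
L-1\le(1-\delta)^4q_*(T-1).
\]
Then some $g\in\cC$ with $\|g\|_\infty\le1$ has $L$ distinct outliers at distance at least $c\,\delta^4L^{-4}\sqrt{\theta(T)}$ from $\supp\mu$.
\end{proposition}

\begin{proof}
\emph{Step 1: a rational function with $L$ zeros of equal slope.}
Let $y_j=j-(L+1)/2$ for $1\le j\le L$, and
\[
R(x)=\Big(\frac1L\sum_{j=1}^L\frac1{x-y_j}\Big)^{-1}.
\]
This function preserves $\C^+$, and its poles $x_1<\dots<x_{L-1}$ interlace the $y_j$. Expanding at infinity, we get
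\[
R(x)=x+\sum_{l=1}^{L-1}\frac{b_l}{x_l-x},\qquad b_l>0,\qquad\sum_lb_l=\frac1L\sum_jy_j^2\le L^2 .
\]
Moreover $R(y_j)=0$ and $R'(y_j)=L$.

We claim that $|x_l-y_j|\ge1/(2L)$ for all $l,j$. Indeed, if $|x_l-y_j|<1/2$, the equation $\sum_i(x_l-y_i)^{-1}=0$ gives $|x_l-y_j|^{-1}\le2(L-1)$. Put $r=\delta/(2L)$. If $|x-y_j|\le r$, then $|x_l-x|\ge(1-\delta)|x_l-y_j|$ for every $l$. Hence
\begin{equation}\label{eq:Rprime}
0\le R'(x)-1=\sum_l\frac{b_l}{(x_l-x)^2}\le\frac{L-1}{(1-\delta)^2}.
\end{equation}

\emph{Step 2: the weight.}
For a small constant $c_1$, set
\[
\eta=c_1\delta L^{-3}\sqrt{\theta(T)},\qquad\omega_l=1+\eta x_l,\qquad\beta_l=\frac{\Lambda_0\eta^2b_l}{\omega_l^2}.
\]
Then $|\omega_l-1|\le c_1$ and $\sum_l\beta_l\le C\eta^2L^2\le\theta(T)$. By continuity of $\theta$, there are $T\le T_1<\dots<T_L=\infty$ with $\theta(T_l)=\sum_{i\ge l}\beta_i$. The events $E_l=\{T_l<s\le T_{l+1}\}$ satisfy
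\[
\E[(s-1)\one_{E_l}]=\beta_l,\qquad\Prob(E_l)\le\frac{\beta_l}{T-1}.
\]
Define $g(s)=g_0(s)$ on $\{s\le T_1\}$ and $g(s)=\omega_l$ on $E_l$. For $c_1$ small we have $\sup g_0<\omega_1<\dots<\omega_{L-1}$, so $g\in\cC$.

\emph{Step 3: its roots.}
Let $t=1+\eta x$ with $|x-y_j|\le r$. Then $|t-1|\le\eta L$ and $t\notin\supp H\cup\{0\}$. On $E_l$ we have $tU_t=\omega_l^2/(\omega_l-t)-\omega_l$. By \eqref{eq:taylor},
\begin{equation}\label{eq:Gsplit}
G(t)=G_0(t)+\sum_l\frac{\beta_l\omega_l^2}{\omega_l-t}+O\Big(\sum_l\beta_l\Big)
=\Lambda_0\eta\big(R(x)+O(\eta L^2)\big).
\end{equation}
In the same way,
\[
\psi'(t)\ge\psi_0'(t)-\frac1{T-1}\sum_l\frac{\beta_l\omega_l^2}{(\omega_l-t)^2}
\ge P_0-C\eta L-\frac{\Lambda_0(R'(x)-1)}{T-1}.
\]
By \eqref{eq:Rprime}, the assumption on $L$ and \eqref{eq:base}, the last fraction is at most $(1-\delta)^2q_*\Lambda_0\le(1-\delta)P_0$. Since $\eta L\le c_1\delta$, we get $\psi'(t)\ge\delta P_0/2$ for $c_1$ small. So all these $t$ belong to $\cT$.

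Next, $R'\ge1$ gives $\pm R(y_j\pm r/2)\ge\delta/(4L)$, whereas $\eta L^2\le c_1\delta/L$. For $c_1$ small, \eqref{eq:Gsplit} shows that $G$ vanishes at some $t_j$ with $|t_j-1-\eta y_j|\le\eta r/2$. The $t_j$ are $L$ distinct roots. By Lemma \ref{lem:supp}(ii),
\[
d(\psi(t_j))\ge\frac{\delta P_0}2\cdot\frac{\eta r}2\ge c\,\delta^3L^{-4}\sqrt{\theta(T)} .
\]
Dividing $g$ by $\|g\|_\infty\le C/\delta$ finishes the proof.
\end{proof}

\subsection{Conclusion}
The case $q_*=0$ was settled after Lemma \ref{lem:CS}. Assume that $q_*>0$ and $s_{\max}=\infty$, and let $T$ be large. Proposition \ref{prop:upper} gives
\begin{equation}\label{eq:up}
\cN\big(\sqrt{\theta(T)}\big)\le kq_*T+C .
\end{equation}
Now apply Proposition \ref{prop:split} with $\delta=1/T$ and $L=1+\lfloor(1-\delta)^4q_*(T-1)\rfloor$. Then $q_*(T-5)\le L\le T$ and $c\,\delta^4L^{-4}\ge T^{-9}$. Therefore
\begin{equation}\label{eq:low}
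\cN\big(T^{-9}\sqrt{\theta(T)}\big)\ge kq_*T-C .
\end{equation}

For Gaussian entries, $s$ has a density $f(x)$ proportional to $x^{k/2-1}e^{-kx/2}$. It satisfies $(xf)'=\frac k2(1-x)f$, so
\begin{equation}\label{eq:theta}
\theta(T)=\frac2k\,Tf(T)=c_k\,T^{k/2}e^{-kT/2}.
\end{equation}
For $a\in\{0,9\}$ and $d$ small, the equation $d=T^{-a}\sqrt{\theta(T)}$ thus has a solution with
\[
kT=4\log(1/d)+O(\log\log(1/d)).
\]
Theorem \ref{thm:log} follows from \eqref{eq:up} and \eqref{eq:low}. \qed

\section{The case of infinitely many outliers}\label{sec:inf}

In this section the entries are Gaussian and $q_*>0$. We prove Theorem \ref{thm:sum}.

\subsection{The summability condition is necessary}
Let $g\in\cC$ with $\|g\|_\infty\le1$. Take finitely many distinct outliers $z_j$ and set $U_j=U_{t(z_j)}$. Apply \eqref{eq:pyth} with $\alpha_j$ proportional to $1/\Lambda(U_j)$. Lemma \ref{lem:CS} gives
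\begin{equation}\label{eq:harm}
\Big(\sum_j\frac1{\Lambda(U_j)}\Big)^{-1}=\Lambda\Big(\sum_j\alpha_jU_j\Big)\ge c .
\end{equation}
For every $T>1$, \eqref{eq:root} and Lemma \ref{lem:supp}(iii) yield
\[
\Lambda(U_j)\le\gamma T+\frac{\gamma^2\theta(T)}{d(z_j)^2}.
\]
By \eqref{eq:theta}, the choice $T=C\log(2+1/d(z_j))$ with $C$ large ensures that $\theta(T)\le d(z_j)^2$. Hence $\Lambda(U_j)\le C\log(2+1/d(z_j))$, and \eqref{eq:harm} proves \eqref{eq:LT}. Rescaling $g$ changes each term of \eqref{eq:LT} by a bounded factor. So \eqref{eq:crit} is necessary for every $g\in\cC$.

\subsection{The summability condition is sufficient}
Assume \eqref{eq:crit}.

\emph{Step 1: regularizing the sequence.}
Set $a_j=\frac12\log(2+1/d_{\lceil j/2\rceil})$. This sequence is nondecreasing and $\sum_j1/a_j<\infty$, so $a_j/j\to\infty$. Let
\[
\ell_j=j+\min_{i\ge j}(a_i-i).
\]
Then $\ell_{j+1}\ge\ell_j+1$, and $a_j/2\le\ell_j\le a_j$ for large $j$. In particular $\sum_{j\ge J}1/\ell_j\to0$ as $J\to\infty$.

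It suffices to find $J$ and $g\in\cC$ with distinct outliers $z_j'$, $j\ge J$, such that
\begin{equation}\label{eq:goal}
d(z_j')\ge e^{-2\ell_j}.
\end{equation}
Indeed, we then have $d(z_{2i}')\ge d_i/(1+2d_1)$. We take $z_i=z_{2i}'$ for $i\ge J$, use outliers of odd index for $z_1,\dots,z_{J-1}$, and multiply $g$ by a large constant.

\emph{Step 2: the weight.}
Fix $u,P_0,\Lambda_0$ as in Section \ref{sec:split}, with $\delta=1/4$. For $j\ge J$ set
\[
D_j=e^{-\ell_j},\quad\omega_j=1-D_j,\quad\tau_j=\frac{\ell_j}k,\quad
\kappa_j=\frac{64\Lambda_0^2}{P_0\tau_j},\quad\beta_j=\frac{\kappa_jD_j^2}{\omega_j^2}.
\]
Below, $o(1)$ refers to $J\to\infty$ and is uniform in $j\ge J$. We have $D_{j+1}\le D_j/e$ and $\sum_{j\ge J}\kappa_j=o(1)$. For $J$ large, \eqref{eq:theta} gives
\[
\sum_{i\ge j}\beta_i\le D_j<\theta(1+\tau_j).
\]
So the equations $\theta(T_j)=\sum_{i\ge j}\beta_i$ define an increasing sequence with $T_j\ge1+\tau_j$. The events $E_j=\{T_j<s\le T_{j+1}\}$ satisfy
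\[
\E[(s-1)\one_{E_j}]=\beta_j,\qquad\Prob(E_j)\le\beta_j/\tau_j .
\]
Choose $\lambda$ such that
\begin{equation}\label{eq:tune}
\gamma+\lambda\,\E[(s-1)u\one_{s\le T_J}]-\sum_{j\ge J}\frac{\beta_j\omega_j}{D_j}=0 .
\end{equation}
The last sum is $o(1)$ and $\E[(s-1)u]=-\gamma$, so $\lambda=1+o(1)$. Define
\[
g(s)=\frac{\lambda u}{\lambda u-1}\ \text{ on }\{s\le T_J\},\qquad g(s)=\omega_j\ \text{ on }E_j .
\]
For $J$ large, $g\in\cC$ and $g\le1-c$ on $[0,T_J]$.

The point $1$ belongs to $\supp H$, but $U_1=w/(w-1)$ is still well defined. It equals $\lambda u$ on $\{s\le T_J\}$ and $-\omega_j/D_j$ on $E_j$. The variable $(s-1)U_1$ is integrable, and \eqref{eq:tune} says that $\gamma+\E[(s-1)U_1]=0$. Thus \eqref{eq:prod} gives, for $t\notin\supp H$,
\begin{equation}\label{eq:Ginf}
\frac{G(t)}{t-1}=\gamma+\E[(s-1)U_tU_1\one_{s\le T_J}]+\sum_{i\ge J}\frac{\kappa_iD_i}{t-\omega_i}.
\end{equation}
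The bound on $\Prob(E_i)$ gives
\begin{equation}\label{eq:psiinf}
\psi'(t)\ge\gamma-\E[U_t^2\one_{s\le T_J}]-\sum_{i\ge J}\frac{\kappa_iD_i^2}{\tau_i(t-\omega_i)^2}.
\end{equation}

\emph{Step 3: one root below each $\omega_j$.}
Let $t=\omega_j-x\kappa_jD_j/\Lambda_0$ with $x\in[1/4,4]$. For $J$ large we have $0<\omega_j-t\le D_j/4$. It follows that $t\notin\supp H\cup\{0\}$ and that $|t-\omega_i|\ge D_i/2$ for all $i\ne j$. The terms with $i\neq j$ therefore contribute $o(1)$ to \eqref{eq:Ginf} and to \eqref{eq:psiinf}. On $\{s\le T_J\}$, both $U_t$ and $U_1$ equal $u+o(1)$ uniformly. Hence, uniformly in $x$,
\[
\frac{G(t)}{t-1}=\Lambda_0\Big(1-\frac1x\Big)+o(1),\qquad
\psi'(t)\ge P_0-\frac{P_0}{64x^2}+o(1)\ge\frac{P_0}2 .
\]
For $J$ large, all these $t$ lie in $\cT$, and $G$ has a zero $t_j$ corresponding to some $x\in(1/2,2)$. The roots $t_j$ lie in the disjoint intervals $[\omega_j-D_j/4,\omega_j]$. By Lemma \ref{lem:supp}(ii), the outliers $z_j'=\psi(t_j)$ satisfy
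\[
d(z_j')\ge\frac{P_0}2\cdot\frac{\kappa_jD_j}{4\Lambda_0}=\frac{8k\Lambda_0}{\ell_j}\,e^{-\ell_j}\ge e^{-2\ell_j}
\]
for $J$ large. This is \eqref{eq:goal}, and Theorem \ref{thm:sum} is proved. \qed

\section{Non-universality}\label{sec:gen}

We prove Theorem \ref{thm:gen}. Part (ii) consists of \eqref{eq:up} and \eqref{eq:low}, whose proofs did not use the Gaussian law.

For part (i), let $s_{\max}<\infty$. If $q_*=0$ there is no outlier, by Lemmas \ref{lem:xi} and \ref{lem:CS}. Assume $q_*>0$, and suppose that $g\in\cC$ has $L\ge1$ distinct outliers. After rescaling $g$, we apply Proposition \ref{prop:upper} with $T=s_{\max}>1$. Since $\theta(s_{\max})=0$, we obtain
\begin{equation}\label{eq:exact}
L-1<q_*(s_{\max}-1).
\end{equation}
Conversely, let $L\ge1$ satisfy \eqref{eq:exact}. Choose $T\in(1,s_{\max})$ and $\delta\in(0,1/4]$ such that $L-1\le(1-\delta)^4q_*(T-1)$. Then $\theta(T)>0$, and Proposition \ref{prop:split} provides $g\in\cC$ with at least $L$ outliers. The largest integer satisfying \eqref{eq:exact} is $\lceil(s_{\max}-1)q_*\rceil$. \qed

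\end{document}
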